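# The Complexity of Exact Sample Allocation under Overlapping Variance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Glassbrenner showed that under nested variance constraints, the optimal real-valued allocation of a stratified sample belongs to an explicit list of points. We determine the complexity of solving the problem exactly without nesting. For any variables, domains, costs and bounds on the sample sizes, given as rational numbers, we find the binding constraints with polynomially many exact arithmetic operations. The numbers involved can be exponentially long. In the bit model, we prove that the task is polynomial-time equivalent to PosSLP, the problem of finding the sign of an integer given by an arithmetic circuit. This already holds for one variable constrained on the rows and columns of a two-way table. The same proofs classify transportation problems whose cell costs are rescalings of one rational function with positive second derivative. Comparing an optimal cell with a rational number takes polynomial time if the function is quadratic, and is equivalent to PosSLP otherwise.

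**Key words:** optimal allocation, overlapping domains, exact algorithms, convex network flows, PosSLP

## 0. Introduction

A survey usually has to meet precision targets on domains that overlap. Sales may be published both by industry and by region, for example, and often for several variables. The iterative methods of Bethel [B] and Chromy [C] seek an approximation to the cheapest stratified sample that meets such targets.

Glassbrenner [G] asked for the exact optimum instead. For one variable and nested domains, she attached an explicit point to each of certain sets of constraints, and proved that one of these points is optimal. Her list can be exponentially long, but the nested problem reduces to a quadratic one [SGH] that has a fast algorithm [HH]. In particular, with unit costs and rational standard deviations, the nested optimum is rational and can be found in polynomial time.

For overlapping domains, the known polynomial algorithms are approximate. These include the ellipsoid method [GLS] and, for subclasses, scaling methods [HS] and first-order methods [DFO]. In linear and quadratic programming, polynomially many digits of the optimum reveal which constraints bind [KTK]. We shall see that this fails for sample allocation, where a constraint can miss being binding by a doubly exponentially small amount. Végh [V] solves separable convex flow problems exactly, but he assumes an oracle for the nonlinear equations that arise on a face.

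This paper locates the exact problem in terms of PosSLP. That problem captures what can be decided with polynomially many exact operations on rational numbers. It lies in the counting hierarchy [ABKM], and we know of no proof that it lies in NP. We prove three results.

1. For arbitrary variance constraints with rational data, the binding constraints can be found with polynomially many exact arithmetic operations. The algorithm examines only linearly many candidate sets and needs no nondegeneracy assumption.
2. Finding them is PosSLP-hard for one variable on a two-way table, even with all data drawn from a fixed finite set. Unless PosSLP has polynomial-size circuits, no polynomial-time algorithm can even produce a list that contains the right set.
3. The same classification holds for transportation problems with any fixed nonquadratic rational cost function that has positive second derivative.

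As in [G], sample sizes are real numbers, to be rounded afterwards. The hardness concerns exact answers, since an allocation correct to any polynomial number of digits can be found in polynomial time.

Our algorithm borrows three ideas. Tiwari [Ti] combined Newton's method with a separation bound, as did [ABKM] and [ESY]. Quadratic subproblems are a standard means of estimating binding constraints near a solution [OW]. Proposition 1 is a case of a theorem of Granot and Skorin-Kapov [GS], which rests on the method of Tardos [T]. What we add is a way to reach the correct face from an approximation far too coarse to distinguish it.

The closest hardness results we know are for semidefinite programming [TV] and for fixed points and equilibria [EY]. From them we take the idea of computing at a tiny scale produced by repeated squaring. Their nonlinear constraints or maps can express the gates of a circuit directly. Here the constraints are row and column sums, and all the arithmetic has to come from one separable convex objective.

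## 1. The Problem and its Transformation

**Example 1** Take three strata, each with 100 units and standard deviation 1. Require a variance of at most 1800 for the Horvitz–Thompson total over strata 1 and 2, and at most 2800 over strata 2 and 3. Under simple random sampling within strata, the sample sizes must satisfy

$$1/x_1+1/x_2\le 0.2,\qquad 1/x_2+1/x_3\le 0.3.$$

Both constraints bind when $x_1+x_2+x_3$ is minimal. The optimum is $(10/(2-s),\,10/s,\,10/(3-s))$, where $s=0.9414\ldots$ is a root of $s^4-24s^2+60s-36$. A single overlap has made the solution irrational. An exact solution will therefore mean the set of binding constraints, together with the ability to compare each optimal sample size with any rational number.

**The Problem** Given rational numbers $a_{ji}\ge0$, $V_j>0$, $\gamma_i>0$ and $0<c_i\le C_i$, minimize $\sum_{i=1}^N\gamma_ix_i$ subject to

$$\sum_{i=1}^N a_{ji}/x_i\le V_j\quad(1\le j\le m),\qquad c_i\le x_i\le C_i\quad(1\le i\le N).$$

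For one variable on a domain $A$, we take $a_{ji}=(N_i\sigma_i)^2$ for $i\in A$ and $a_{ji}=0$ otherwise. Here $N_i$ and $\sigma_i$ are the stratum sizes and standard deviations, and $V_j$ is the permitted variance plus $\sum_{i\in A}N_i\sigma_i^2$. We assume feasibility, which can be checked at $x=(C_1,\dots,C_N)$.

The substitution $y_i=1/x_i$ makes the constraints linear. We treat a somewhat larger class.

**The Transformed Problem** Minimize $f(y)=\sum_i f_i(y_i)$ on a nonempty polytope $P=\{y: Gy\le b\}$, where $G$ and $b$ are integral. The $f_i$ are rational functions with rational coefficients, and their degrees are bounded by a constant. The input includes an integer $B\ge2$ such that, at every point within distance $1/B$ of $P$, the $f_i$ are defined and

$$1/B\le f_i''\le B,\qquad |f_i'|\le B,\qquad |f_i'''|\le B. \tag{1}$$

For the Problem, $f_i(y_i)=\gamma_i/y_i$. We may take $B=100M^5$, where the integer $M\ge2$ bounds all of $\gamma_i$, $1/\gamma_i$, $C_i$ and $1/c_i$.

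**Notation** Norms are Euclidean unless marked otherwise, and $L$ is the bit length of the input. The unique optima are $x^*$ and $y^*$. The *slack* of constraint $j$ at $y$ is $b_j-G_jy$. We write $D^*$ for the set of *binding* constraints, those with slack zero at $y^*$. For a set $D$ of constraints, put

$$\mathrm{EQ}(D):=\{y:G_jy=b_j\text{ for all }j\in D\},\qquad r_D(y):=\max_{j\in D}|b_j-G_jy|.$$

An empty maximum is zero, and $G_D$ is the submatrix of $G$ with rows in $D$.

**Defn** An *arithmetic algorithm* may, besides ordinary computation, add, subtract, multiply, divide and compare rational numbers of any length in one step.

**Defn** A *straight-line program* starts from $g_0=1$ and defines each of $g_1,\dots,g_n$ as the sum, difference or product of two earlier terms. *PosSLP* asks whether $g_n>0$.

A decision problem has a polynomial arithmetic algorithm if and only if it can be solved in polynomial time with an oracle for PosSLP [ABKM]. The words "polynomial time" will always refer to bit operations.

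## 2. Statement of the Algorithm and the Results

We shall enlarge $B$ in Section 3. Put $\delta:=B^{-14}$. Proposition 3 will supply a threshold $\theta$ that is computable by polynomially many squarings.

**The Algorithm**

1. Find a rational point $y^\circ$ with $\|y^\circ-y^*\|\le\delta$. Find a positive rational diagonal matrix $S$ such that $H:=S^2$ satisfies $\|H-\nabla^2f(y^\circ)\|\le\delta$. Both have polynomial length. Set $D:=D_0:=\{j:|b_j-G_jy^\circ|\le B\delta\}$.
2. By Newton's method, find $\hat y\in\mathrm{EQ}(D)$ within $\min(\delta,\theta/8)$ of the minimizer $y^D$ of $f$ on $\mathrm{EQ}(D)$ near $y^\circ$.
3. Find the exact minimizer $z$ of
$$\nabla f(\hat y)\cdot(z-\hat y)+\tfrac12(z-\hat y)^TH(z-\hat y)\quad\text{subject to } G_jz\le b_j\ \ (j\in D).$$
4. If every constraint in $D$ has slack at most $\theta/(2B^2)$ at $z$, return $D$. Otherwise delete from $D$ a constraint with the largest slack at $z$, and go to step 2.

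**Theorem 1** For the Transformed Problem, the Algorithm returns $D^*$ in a number of arithmetic steps polynomial in $L$. Given also a rational $r$ and an integer $k$, we can find the signs of $y_i^*-r$ and $f(y^*)-r$, and a point within $2^{-2^k}$ of $y^*$. This takes a number of arithmetic steps polynomial in $L$, $k$ and the length of $r$.

For the Problem, the Algorithm examines at most $m+2N+1$ sets. We can then round every $x_i^*$ up correctly by bisection, and decide whether a given budget suffices.

**Defn** A *two-way design* is an instance of the Problem with one variable and unit costs. Its strata are the nonempty cells of a table, and its domains are the rows and the columns. It is *small* if

- each stratum has $N_i=C_i=100$, $\sigma_i\in\{1,\dots,12\}$ and $c_i\in\{2,\dots,48\}$;
- each row and each column contains at most 25 strata; and
- the permitted variances come from one fixed finite set, which is constructed in Section 5.

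The rows alone form a nested collection, and so do the columns.

**Theorem 2** The following hold for small two-way designs.

(a) It is PosSLP-hard to decide whether a given $x_i^*$ exceeds a given integer.

(b) It is PosSLP-hard to decide whether a given constraint has positive slack at the optimum.

(c) For every $h\ge1$, there is such a design with $11h+1$ strata in which some $x_i^*-c_i$ is positive and $O(2^{-2^h})$.

(d) If a polynomial-time algorithm always outputs a list of sets that includes $D^*$, then PosSLP has Boolean circuits of polynomial size.

**Cor** The following are equivalent under polynomial-time Turing reductions: finding $D^*$ for the Problem, finding $D^*$ for small two-way designs, and PosSLP.

Now fix a function $\varphi$ on a compact interval $I\subset(0,\infty)$ with distinct rational endpoints. A *$\varphi$-transportation problem* consists of a table with positive rational weights $w_e$ on its nonempty cells, and feasible rational row and column totals. It asks for the minimum of $\sum_e w_e\varphi(y_e/w_e)$ subject to these totals and to $y_e/w_e\in I$.

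**Theorem 3** Let $\varphi$ be a rational function with rational coefficients that has no pole on $I$ and satisfies $\varphi''>0$ there. Consider deciding whether $y_e^*>r$ in a $\varphi$-transportation problem, for a given cell $e$ and rational $r$. If $\varphi$ is a quadratic polynomial, this takes polynomial time. Otherwise it is equivalent to PosSLP under polynomial-time Turing reductions.

## 3. Preliminaries

We use four known facts.

**(F1)** A rational point within $2^{-k}$ of $y^*$ can be found in time polynomial in $L$ and $k$. Indeed, the ellipsoid method, applied in the affine hull of $P$, gives a point within $\varepsilon$ of $P$ with value at most $f(y^*)+\varepsilon$, in time polynomial in $L$ and $\log(1/\varepsilon)$ [GLS]. This bounds the distance to $y^*$, because (1) gives $f(y)-f(y^*)\ge\|y-y^*\|^2/(2B)$ on $P$.

**(F2)** A rational convex quadratic program can be solved exactly in polynomial time [KTK]. Its multipliers can then be found by linear programming.

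**(F3)** (Hoffman's bound; see [S, Chapter 10].) If $A$ is integral and $\{z:Az\le a\}$ is nonempty, the distance from any point to this set is at most a constant times the point's largest violation. The constant can be taken to be $2^{\mathrm{poly}}$ in the length of $A$, independently of the real vector $a$.

**(F4)** Suppose that a system of polynomial equations and weak inequalities has integer coefficients, bounded degree, total length $\ell$, and exactly one real solution. Then each nonzero coordinate of the solution has absolute value at least $2^{-2^{O(\ell)}}$. This follows from [JPT, Theorem 1].

If $\mathrm{EQ}(D)$ is empty, there is an integer vector $u$ of polynomial length with $u^TG_D=0$ and $u^Tb_D\neq0$. Then $r_D(y)\ge1/\|u\|_1$ for every $y$. By this observation and (F3), we may enlarge $B$, keeping its length polynomial, so that $\|G_j\|\le B$ for all $j$ and, for all $D$ and $y$,

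$$r_D(y)<1/B\ \Longrightarrow\ \mathrm{EQ}(D)\ne\emptyset\ \text{ and }\ \operatorname{dist}(y,\mathrm{EQ}(D))\le B\,r_D(y). \tag{2}$$

The first proposition will carry out step 3. We include its proof in order to check that only the permitted operations occur.

**Prop 1** Let $A$ be an integer matrix. The orthogonal projection of a rational vector $v$ onto the cone $\{d:Ad\le0\}$ can be computed in a number of arithmetic steps polynomial in the length of $A$, whatever the length of $v$.

**Proof** Write $\Pi$ for projection. We maintain sets of rows $J\subseteq T$ such that the desired point is $\Pi_Qv$, where $Q:=\{d:A_Jd=0,\ A_Td\le0\}$. Initially $J$ is empty and $T$ contains every row.

Put $U:=\ker A_T$, $W:=\ker A_J$ and $v':=\Pi_Wv-\Pi_Uv$. Since $Q\subseteq W$ is the orthogonal sum of $U$ and $Q\cap U^\perp$,

$$\Pi_Qv=\Pi_Uv+d',\qquad\text{where } d':=\Pi_Qv'\in W\cap U^\perp .$$

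If $v'=0$, we are done. This is always so when $J=T$. Otherwise we shall find a row of $T\setminus J$ that is certainly slack at $d'$ or certainly tight there. Deleting it from $T$ in the first case, or adding it to $J$ in the second, preserves the projection. For this purpose we may rescale $v'$ and $d'$ so that $\|v'\|_\infty=1$.

Choose $R$ of polynomial length such that $\|A_j\|\le R$ for all $j$, and $\|A^T\lambda\|\le R\|\lambda\|_\infty$ for all $\lambda$. Let $R$ also bound the constants of (F3) for the systems below. Put $\varepsilon:=1/(7R^2)$.

By bisection, round $v'$ to a vector $\tilde v$ of polynomial length with $\|\tilde v-v'\|\le\varepsilon$. By (F2), compute $\tilde d:=\Pi_Q\tilde v$ and $\tilde\lambda$ with

$$\tilde v-\tilde d=A_T^T\tilde\lambda,\qquad \tilde\lambda_j\ge0\quad(j\in T\setminus J).$$

Projection does not increase distances, so $\|\tilde d-d'\|\le\varepsilon$. The corresponding system $v'-d'=A_T^T\lambda$, with the same sign conditions, is solvable. By (F3), it has a solution with $\|\lambda-\tilde\lambda\|\le2R\varepsilon$. Because $Q$ is a cone,

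$$\sum_{j\in T\setminus J}\lambda_jA_jd'=(v'-d')\cdot d'=0.$$

No term is positive, so every term vanishes.

Let $j\in T\setminus J$. If $A_j\tilde d<-R\varepsilon$, row $j$ is slack at $d'$. If $\tilde\lambda_j>2R\varepsilon$, then $\lambda_j>0$ and row $j$ is tight at $d'$.

Suppose that neither happens for any $j$. Then $\|A_Td'\|_\infty\le2R\varepsilon$, so $\|d'\|=\operatorname{dist}(d',U)\le2R^2\varepsilon$. Also $v'-d'=\Pi_W\sum_{j\in T\setminus J}\lambda_jA_j^T$ has norm at most $4R^2\varepsilon$. Hence $\|v'\|\le6/7$, a contradiction. Each round therefore shrinks $T\setminus J$. □

The next proposition shows that when a candidate point misses the optimum, one of its defining constraints has a slack of comparable size.

**Prop 2** We have $D^*\subseteq D_0$. If $D^*\subseteq D\subseteq D_0$, then $f$ has a unique minimizer $y^D$ among the points of $\mathrm{EQ}(D)$ within $1/B$ of $y^*$, and

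$$\|y^D-y^*\|\le B^2r_D(y^*)\le2B^3\delta. \tag{3}$$

Moreover, $y^D=y^*$ if and only if $D=D^*$.

**Proof** Slacks at $y^\circ$ and at $y^*$ differ by at most $B\delta$. Hence $D^*\subseteq D_0$ and $r_D(y^*)\le2B\delta$. By (2), some $y'\in\mathrm{EQ}(D)$ has $\|y'-y^*\|\le Br_D(y^*)<1/B$. So $y^D$ exists, and it is unique by strict convexity.

Optimality of $y^*$ gives

$$\nabla f(y^*)=-\sum_{j\in D^*}\lambda_jG_j^T\quad\text{with all }\lambda_j\ge0. \tag{4}$$

Thus $\nabla f(y^*)\cdot(y-y^*)=0$ on $\mathrm{EQ}(D)$. By (1),

$$\frac{\|y^D-y^*\|^2}{2B}\le f(y^D)-f(y^*)\le f(y')-f(y^*)\le\frac B2\|y'-y^*\|^2,$$

which proves (3). If $D=D^*$, then (3) gives $y^D=y^*$. Conversely, $y^*\in\mathrm{EQ}(D)$ implies $D\subseteq D^*$. □

**Prop 3** There is an integer $k_0$, given by a polynomial in $L$, such that $\theta:=2^{-2^{k_0}}$ satisfies $\|y^D-y^*\|\ge\theta$ whenever $D^*\subsetneq D\subseteq D_0$. The same kind of bound holds for $|y_i^*-r|$ and $|f(y^*)-r|$ when they are nonzero, with $k_0$ polynomial in $L$ and the length of $r$.

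**Proof** Let the columns of $Z$ be an integer basis of $\ker G_D$ of polynomial length. Consider the system

$$G_Dy=b_D,\qquad s_i=f_i'(y_i)\ \ (1\le i\le N),\qquad Z^Ts=0,\qquad \|y-y^\circ\|^2\le1/(4B^2).$$

By (3) and strict convexity, its only solution has $y=y^D$. Writing each $f_i'$ in lowest terms and clearing denominators adds no solutions, since the ball contains no pole.

Join this system to the one for $D^*$, and add a variable equal to $y_i^D-y_i^*$. Then apply (F4). For the other claims, add a variable equal to $y_i^*-r$, or variables equal to each $f_i(y_i^*)$ and to their sum minus $r$. □

## 4. Proof of the Algorithm

**Proof of Theorem 1** Step 1 takes polynomial time by (F1). We show by induction that $D^*\subseteq D\subseteq D_0$ throughout.

For step 2, start at the projection of $y^\circ$ onto $\mathrm{EQ}(D)$. By (3), its distance $e_0$ from $y^D$ is at most $3B^3\delta$. A Newton step on $\mathrm{EQ}(D)$ solves one linear system and stays exactly in $\mathrm{EQ}(D)$. By (1), the errors satisfy $e_{k+1}\le B^2e_k^2/2$. So all iterates lie within $1/B$ of $y^*$, and

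$$B^2e_k\le(3B^5\delta)^{2^k}\le2^{-2^k}. \tag{5}$$

Polynomially many steps therefore suffice.

Since $\hat y\in\mathrm{EQ}(D)$, the substitution $d=S(z-\hat y)$ turns step 3 into the projection of $-S^{-1}\nabla f(\hat y)$ onto the cone $\{d:G_DS^{-1}d\le0\}$. The vector may be very long, but the matrix has polynomial length. So Proposition 1 applies.

We now compare $z$ with $y^*$. Optimality of $z$, and (4) together with $D^*\subseteq D$, give

$$\big(\nabla f(\hat y)+H(z-\hat y)\big)\cdot(y^*-z)\ge0,\qquad \nabla f(y^*)\cdot(z-y^*)\ge0.$$

Adding these yields

$$(z-y^*)^TH(z-y^*)\le\big(\nabla f(y^*)-\nabla f(\hat y)-H(y^*-\hat y)\big)\cdot(z-y^*).$$

The segment from $\hat y$ to $y^*$ lies within $3B^3\delta$ of $y^\circ$, so $\|\nabla^2f-H\|\le4B^4\delta$ along it. The eigenvalues of $H$ are at least $1/(2B)$. Hence $\|z-y^*\|\le8B^5\delta\|\hat y-y^*\|$. It follows that the slacks of any constraint at $z$ and at $y^*$ differ by at most

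$$8B^6\delta\,\|\hat y-y^*\|\le\frac{\|\hat y-y^*\|}{8B^2}. \tag{6}$$

If $D=D^*$, then $\|\hat y-y^*\|\le\theta/8$. By (6), the Algorithm stops.

If $D\neq D^*$, put $\rho:=\|y^D-y^*\|\ge\theta$. Then $\|\hat y-y^*\|\le2\rho$, so (6) is at most $\rho/(4B^2)$. By (3), some constraint in $D$ has slack at least $\rho/B^2$ at $y^*$. The largest slack at $z$ is therefore at least $3\rho/(4B^2)$, and the Algorithm does not stop. The deleted constraint has slack at least $\rho/(2B^2)>0$ at $y^*$, so it is not in $D^*$.

This completes the induction. Since $D$ shrinks in every round, the Algorithm ends with $D^*$. Further Newton steps on $\mathrm{EQ}(D^*)$ give the stated approximations, by (5). The signs follow from Proposition 3, on approximating each quantity to within a third of its separation bound. □

**Remark on the proof** We delete constraints from a set that is too large. Adding violated constraints would not be safe. For instance, minimize $1/y_1+1/y_2$ subject to $y_1+y_2\le10$, $6\le y_1\le20$ and $1\le y_2\le2$. The only candidate that uses no bound is $(5,5)$, which violates $y_1\ge6$. Yet the optimum is $(8,2)$. This example also refutes the conjecture at the end of [G].

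## 5. Proof of Hardness

We build a table whose Lagrange multipliers carry out a given computation. The first step is to put the computation into a convenient form.

**Defn** A *square circuit* has vertices arranged in layers, and arcs, possibly parallel, from each layer to the next. Each arc $a$ has a sign $\epsilon_a=\pm1$. At most six arcs enter each vertex, and at most six leave it. The first layer is a single vertex of value 1. Every other vertex $v$ has at least one entering arc, and has value

$$X_v:=\sum_{a:\,u\to v}\epsilon_aX_u^2.$$

The last layer is a single vertex, the *output*.

**Prop 4** From a straight-line program we can construct, in polynomial time, a square circuit whose output is a nonzero integer, positive if and only if the program's result is positive.

**Proof** Replacing the result $g$ by $2g-1$, we may assume that $g_n\ne0$. Take registers $Y_0,\dots,Y_n$ and $E_0,\dots,E_n$, all initially 1. At step $k=1,\dots,n$, make these replacements simultaneously:

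- $Y_k$ becomes $4Y_iY_j$ if $g_k=g_ig_j$, and $4(Y_i\pm Y_j)E_k$ if $g_k=g_i\pm g_j$;
- every other $Y_l$ becomes $4Y_lE_l$; and
- every $E_l$ becomes $4E_lE_l$.

After step $k$, the $E_l$ have a common positive value $E$, and $Y_l=Eg_l$ for $l\le k$.

Each new register has the form $4\xi\zeta=(\xi+\zeta)^2-(\xi-\zeta)^2$, where $\xi\pm\zeta$ are signed sums of at most three old registers. Make one layer for each step, with two vertices per register to hold $\xi+\zeta$ and $\xi-\zeta$. Every old register is a difference of squares of two vertices in the preceding layer. So each vertex needs at most six entering arcs. An old register occurs at most three times in the replacements, so each vertex needs at most six leaving arcs.

Supply the initial registers from distinct leaves of a complete binary tree with positive arcs, all of whose values are 1. Finish with one vertex that computes $Y_n$. □

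For the next two propositions, let $\varphi$ be any strictly convex function on $I$. Assume that it is four times continuously differentiable near a rational interior point $\alpha$, with $\varphi''(\alpha)>0$ and $\varphi'''(\alpha)\neq0$. Implied constants depend only on $\varphi$ and $\alpha$. Define

$$\chi(s):=\frac{\varphi'(\alpha+s)-\varphi'(\alpha)}{\varphi''(\alpha)}=s-\beta s^2+O(|s|^3),\qquad \beta:=-\frac{\varphi'''(\alpha)}{2\varphi''(\alpha)}\ne0.$$

Let $\psi$ be the inverse of $\chi$ near zero.

Consider a graph with positive edge weights $w_{uv}$, in which loops are allowed but parallel edges are not. Fix a vertex $v_0$ and a number $t>0$. Put $t_v:=t$ for $v=v_0$, and $t_v:=0$ otherwise.

The *table of the graph* has one row and one column for each vertex. An edge $uv$ gives cells $(u,v)$ and $(v,u)$ of weight $w_{uv}$, and a loop gives one diagonal cell. Row $v$ and column $v$ both have total

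$$m_v:=\alpha\sum_u w_{uv}+t_v.$$

**Prop 5** Suppose that sufficiently small numbers $p_v$ satisfy

$$\sum_u w_{uv}\,\psi(p_u+p_v)=t_v\quad\text{for every vertex } v. \tag{7}$$

Then $y_{uv}:=w_{uv}\big(\alpha+\psi(p_u+p_v)\big)$ is the unique optimum of the $\varphi$-transportation problem on the table.

**Proof** The row totals are correct by (7), and the column totals by symmetry. The ratios $y_{uv}/w_{uv}$ are interior to $I$. The partial derivative of the objective in cell $(u,v)$ is

$$\varphi'(\alpha)+\varphi''(\alpha)(p_u+p_v). \tag{8}$$

This is a row term plus a column term, so Lagrange's condition holds. Strict convexity does the rest. □

We call the $p_v$ *potentials*, and $w_{uv}\psi(p_u+p_v)$ the *excess* of the edge $uv$.

**Defn** A *link of sign $\epsilon$* between $u$ and $v$ consists of two paths from $u$ to $v$, each with its own new interior vertices. The first has weights $(2,2)$. The second has weights $(3,3,3)$ if $\epsilon=1$, and $(6,2,3)$ if $\epsilon=-1$.

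The weights are chosen so that the two ends of a link affect each other only at second order.

**Prop 6** For all sufficiently small $p_u$ and $p_v$, there are potentials on the interior vertices of a link that satisfy (7) at those vertices. They depend continuously on $(p_u,p_v)$ and are $O(|p_u|+|p_v|)$. With these potentials, the link contributes

$$2p_v+\frac{\epsilon\beta}{9}(p_u+p_v)^2+O\big((|p_u|+|p_v|)^3\big)$$

to the left side of (7) at $v$. The same holds with $u$ and $v$ exchanged.

**Proof** Consider one path, with weights $\omega_1,\dots,\omega_k$. In each case $\sum1/\omega_i=1$. Equation (7) at the interior vertices says that the successive excesses are $s,-s,s,\dots$ for some $s$. Equivalently, the potentials at the ends of the $i$th edge add up to $\chi((-1)^{i-1}s/\omega_i)$.

These equations determine the interior potentials one after another. Taking their alternating sum, we see that they are consistent exactly when $d:=p_u+(-1)^{k-1}p_v$ satisfies

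$$d=\sum_i(-1)^{i-1}\chi\big((-1)^{i-1}s/\omega_i\big)=s-\beta\kappa s^2+O(|s|^3),\qquad \kappa:=\sum_i\frac{(-1)^{i-1}}{\omega_i^2}.$$

The inverse function theorem gives $s=d+\beta\kappa d^2+O(|d|^3)$.

For $(2,2)$ we have $\kappa=0$, and the excess next to $v$ is $-s=p_v-p_u+O(|d|^3)$. For $(3,3,3)$ and $(6,2,3)$ we have $\kappa=1/9$ and $\kappa=-1/9$ respectively. In these cases $d=p_u+p_v$, and the excess at each end is $s$. Adding the two paths gives the claim at $v$, and likewise at $u$. □

**The construction.** Take a square circuit with layers $0,\dots,n$ and nonzero output. Place in front of it a chain of $h\ge1$ positive arcs, starting at $v_0$. Renumber the layers $0,\dots,h+n$, so that the old first vertex lies in layer $h$. Call all these vertices *main* vertices.

Replace every arc by a link of the same sign. At a main vertex that meets $d$ arcs, add a loop of weight $13-d$. Every weight is then an integer between 1 and 12.

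**Prop 7** There are a rational $t>0$ and an integer $h_0$, depending only on $\varphi$ and $\alpha$, with the following property. For every $h\ge1$, (7) has a solution with all potentials $O(t)$, small enough for Proposition 5. If $h=n+h_0$, then at the output vertex $v$ the number $-\beta p_v$ has the sign of the circuit's output.

**Proof** Eliminate the interior vertices by Proposition 6. A loop of weight $w$ at $v$ contributes $2wp_v+O(p_v^2)$. So at a main vertex, (7) becomes

$$26p_v+\frac\beta9\sum_{a}\epsilon_a(p_u+p_v)^2+O(p_v^2+\mu_v^3)=t_v. \tag{9}$$

The sum is over the arcs $a$ that meet $v$, and $u$ is the other end of $a$. The number $\mu_v$ is the largest absolute potential among $v$ and these neighbors.

These equations have the form $p_v=t_v/26+F_v(p)$, where $F_v$ is continuous and $O(\|p\|_\infty^2)$. The constant does not depend on the circuit, because the degrees are bounded. For small $t$, the right side maps the cube $\|p\|_\infty\le t$ into itself. Brouwer's theorem gives a solution in this cube.

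Put $q_v:=-\beta p_v/234$. Let $M_\ell$ be the largest $|q_v|$ over main vertices in layer $\ell$ or later. There is a constant $K\ge12$ such that, for $\ell\ge1$ and $v$ in layer $\ell$,

$$M_\ell\le KM_{\ell-1}^2,\qquad \Big|q_v-\sum_{a:\,u\to v}\epsilon_aq_u^2\Big|\le KM_{\ell-1}^3. \tag{10}$$

The first inequality holds because (9), at a vertex in layer $\ell$ or later, has $t_v=0$ and involves no layer before $\ell-1$. For the second, the terms of (9) that have been omitted are $O(M_{\ell-1}M_\ell+M_\ell^2+M_{\ell-1}^3)$, and we apply the first. Now fix $t$ so small that $KM_0\le1/2$.

*The chain.* For $\ell\le h$, write $q_\ell$ for the value of $q$ at the single vertex of layer $\ell$. We have $M_0>0$, since $t\neq0$. If $M_\ell>0$, then (10) shows that later layers have smaller absolute values, so $M_\ell=|q_\ell|$. If also $\ell<h$, then (10) gives $q_{\ell+1}\ge q_\ell^2/2>0$. By induction, and by iterating the first part of (10),

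$$0<\eta:=q_h=M_h\le2^{-2^h}. \tag{11}$$

*The circuit.* By (10), $KM_{h+k}\le(K\eta)^{2^k}$. So for $v$ in layer $h+k$, the number $Q_v:=q_v/\eta^{2^k}$ satisfies $|Q_v|\le K^{2^k-1}$. The true value satisfies $|X_v|\le6^{2^k-1}\le K^{2^k-1}$.

Let $\Delta_k$ be the largest $|Q_v-X_v|$ in layer $h+k$. Then $\Delta_0=0$. Dividing the second part of (10) by $\eta^{2^{k+1}}$ gives

$$\Delta_{k+1}\le12K^{2^k-1}\Delta_k+K^{3\cdot2^k}\eta^{2^k}\le K^{2^k}\Delta_k+K^{3\cdot2^k}\eta.$$

By induction, $\Delta_k\le K^{2^{k+1}}\eta$. Choose $h_0$ with $2^{h_0-1}>\log_2K$. If $h=n+h_0$, then (11) gives $\Delta_n<1$. The output is a nonzero integer, so $Q_v$ has its sign. □

**Proof of Theorem 3** The quadratic case is (F2). In general, $\varphi''$ is positive on a slightly larger interval than $I$. So a $\varphi$-transportation problem is a Transformed Problem with $B$ of polynomial length, and Theorem 1 gives the reduction to PosSLP.

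If $\varphi$ is not quadratic, choose a rational interior point $\alpha$ with $\varphi'''(\alpha)\ne0$. Given a straight-line program, apply Proposition 4 and the construction. Let $e$ be the diagonal cell of the output vertex $v$. By Proposition 5,

$$y_e^*-\alpha w_e=w_e\psi(2p_v),$$

which has the sign of $p_v$. By Proposition 7, this sign answers the instance of PosSLP. □

**Proof of Theorem 2** Take $\varphi(s)=1/s$ on $[1/2,2]$ and $\alpha=1$, so that $\beta=3/2$. Form the table as above. Make cell $e$ a stratum with 100 units, standard deviation $w_e$, and bounds $2\le x_e\le100$. For row $v$ and for column $v$, permit the variance

$$2500\,m_v-100\sum_u w_{uv}^2.$$

These numbers are positive, and they range over a fixed finite set. A row or column has at most $2\cdot12+1=25$ cells. So the design is small.

Put $y_e:=4w_e^2/x_e$. The total sample size is $4\sum w_e\varphi(y_e/w_e)$. The variance constraints say that row $v$ and column $v$ of $y$ each add up to at most $m_v$.

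The point of Proposition 5 meets all these constraints with equality. The negative of (8) is

$$(\tfrac12-2p_u)+(\tfrac12-2p_v),$$

and both terms are positive when $t$ is small. The sample sizes are close to $4w_e\in[4,48]$, so the bounds are slack. The Karush–Kuhn–Tucker conditions therefore hold for the inequalities, and this point gives $x^*$.

(a) At the diagonal cell $e$ of the output vertex $v$, we have $x_e^*=4w_e/(1+\psi(2p_v))$. By Proposition 7, $x_e^*>4w_e$ if the program's result is positive, and $x_e^*<4w_e$ otherwise.

(b) Raise the lower bound $c_e$ to $4w_e$. A census is still feasible. If the result is positive, the optimum is unchanged and the new bound is slack. Otherwise the new bound binds, since an optimum at which it was slack would also be optimal without it.

(c) Use the chain alone, with $n=0$, and raise $c_e$ as in (b). There are ten cells per link and $h+1$ diagonal cells. The claim follows from (11).

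(d) We use the standard argument for membership comparable sets; compare [O]. Given $k$ programs, each of bit length $k$, place their designs from (b) along the diagonal of one table. The problem separates into its blocks. So the supposed list yields $k^{O(1)}$ vectors of answers to PosSLP, one of which is correct.

Predict the answers in order. Each time, take a majority vote among the listed vectors that agree with the true earlier answers. Every mistake at least halves this collection, so there are $O(\log k)$ mistakes. For large $k$ this is at most $k/3$.

Now draw the programs independently from any distribution. At some position, the chance of a mistake is at most $1/3$. Fix the other programs suitably, and build in the earlier answers. We obtain a Boolean circuit of polynomial size with error at most $1/3$ on that distribution.

By the minimax theorem, some distribution on such circuits errs with probability at most $1/3$ on every program of length $k$. With positive probability, the majority of $O(k)$ independent draws is correct on all of these programs, since there are at most $2^k$ of them. □

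**Remark** Propositions 5–7 do not require $\varphi$ to be rational. With $\varphi(s)=s\log s$ and $\alpha=1$, the table of Proposition 5 is $y_{uv}=w_{uv}e^{p_u}e^{p_v}$. This is the result of raking $w$ to the prescribed totals. So it is also PosSLP-hard to decide whether raking a nonnegative table increases a given cell.

**Question** The proof of Theorem 2(b) shows that it is PosSLP-hard to decide whether one further requirement leaves the minimum sample size unchanged. Is it also PosSLP-hard to compare that minimum with a given rational budget? Theorem 1 supplies the upper bound, but our construction does not give the lower one.
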